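# Global Convergence of a Safeguarded Grassmann–Newton Method for Arbitrary Complex Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Grassmann–Newton method for invariant subspaces converges locally to the spectral invariant subspaces of a matrix. We give a safeguarded version, on the Grassmann manifold of $p$-planes in $\mathbb C^n$, that converges to an invariant subspace for every complex matrix and every initial subspace. Its residual obeys a bound that depends only on $p$ and the norm of the matrix, and near a spectral invariant subspace it coincides with the unmodified method. For diagonalizable matrices, a variant reduces the residual at a geometric rate that depends only on $p$ and the eigenvector condition number. The underlying geometric fact is that every critical point of the squared residual, other than an invariant subspace, has a direction of negative curvature. We quantify this fact with an optimal exponent and show that it fails on the real Grassmann manifold.

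**Mathematics Subject Classifications (2020):** 65F15, 65K10, 14M15.

**Key words:** Grassmann manifold, Newton method, invariant subspace, nonnormal matrix, global convergence, strict saddle.

## 1. Introduction

Many computational problems ask for a zero of a vector field on a manifold. The Riemann–Newton method [21] finds such a zero quickly, provided that the zero is nondegenerate and that a good approximation is already available. The present paper removes these two provisos for the computation of invariant subspaces, at the price of a safeguard.

Let $A$ be an $n\times n$ matrix and let the orthonormal columns of $Y$ span a $p$-plane $\mathcal Y$. The residual $(I-YY^*)AY$ represents a vector field $\xi$ on the Grassmann manifold, whose zeros are the invariant subspaces of $A$. The Newton iteration for $\xi$ is

$$\nabla_\eta\xi=-\xi(\mathcal Y),\qquad \mathcal Y_+=\operatorname{Exp}_{\mathcal Y}\eta. \tag{1}$$

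Absil, Mahony and Sepulchre [2, Theorem 4.2 and Section 5.1] made (1) explicit for an arbitrary real matrix, extending the symmetric case of Edelman, Arias and Smith [13]. They proved local quadratic convergence to the spectral invariant subspaces, and showed that the rate is cubic precisely when the limit is also left-invariant.

Other Newton-type methods for nonsymmetric matrices are due to Chatelin [8] (see also Demmel [12]), to Helmke, Hüper and Trumpf [14], and to Absil and Van Dooren [4]. Their convergence theorems are local as well. For symmetric matrices, heuristics that enlarge the basins of attraction are proposed in [3]. When $p=1$, iteration (1) is closely related to the Rayleigh quotient iteration. The global behaviour of the latter was analysed by Parlett [18], and it can fail on open sets of real starting vectors when $A$ is nonsymmetric [7].

A standard way to globalize a Newton method is to enforce decrease of $\Phi=\|\xi\|^2$, as in the hybrid method of Powell [19]. By itself this only leads to critical points of $\Phi$, so one needs to know whether $\Phi$ has local minima with $\xi\ne0$. For $p=1$, Shen [20] recently showed that it has none on complex projective space, whether or not $A$ is normal. A related one-vector result is the quadratic directional growth of the resolvent norm, due to Cornean, Garde, Jensen and Knörr [11]. We know of no corresponding result for $1<p<n-1$. There, moving one basis vector also changes the residuals of the others, and the compression of $A$ to $\mathcal Y$ may be defective.

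In the present paper, we construct an explicit rank-one step that decreases $\Phi$ at every noninvariant complex subspace, for every $A$ and every $p$. With this step as a safeguard, and with $A$ scaled so that $\|A\|_2\le1$, we obtain the following results.

- From every initial subspace, the iterates converge to a single invariant subspace, and $\Phi\le600p^3k^{-1/(3p-1)}$ after $k$ iterations. If the limit is spectral, the iteration eventually reduces to (1) (Theorem 4.2).
- If $A$ is diagonalizable, a variant drives $\Phi$ to zero at a geometric rate that depends only on $p$ and the eigenvector condition number. Neither $n$ nor the eigenvalue gaps enter (Theorem 4.3).
- At every noninvariant critical point, the Hessian of $\Phi$ has an eigenvalue at most $-c_p\Phi^p$, with $c_p>0$ explicit (Theorem 3.5). The exponent is optimal for each $p\ge2$ (Proposition 5.1).

Global guarantees for the nonsymmetric eigenproblem are available by other means. These include randomized homotopy [5], shifted QR with a known bound on the eigenvector condition number [6], and regularization of the matrix [10]. We do not claim to improve on their complexity. Our results concern a Newton iteration that starts from any given subspace, leaves $A$ unchanged and never increases the residual. Exact arithmetic is assumed throughout.

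The paper is organized as follows. Section 2 expresses the residual in coordinates. Section 3 constructs the descent steps and describes the critical points. The algorithm and its convergence theorems are given in Section 4. Section 5 works out two examples that mark the limits of the theory. Two appendices contain the local analysis and the estimates for diagonalizable matrices.

## 2. The Grassmann Manifold and the Residual

This section fixes notation. Let $1\le p\le n-1$, and let $\operatorname{Grass}(p,n)$ be the set of $p$-dimensional subspaces of $\mathbb C^n$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\langle K,H\rangle=\operatorname{trace}(K^*H)$. Scaling $A\in\mathbb C^{n\times n}$ does not change its invariant subspaces, so **we assume that $\|A\|_2\le1$**.

Given $\mathcal Y\in\operatorname{Grass}(p,n)$, pick a unitary matrix $[Y\,|\,Y_\perp]$ with $\mathcal Y=\operatorname{span}(Y)$, and write

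$$[Y\,|\,Y_\perp]^*A\,[Y\,|\,Y_\perp]=\begin{bmatrix}B&G\\R&D\end{bmatrix},\qquad \Phi(\mathcal Y):=\|R\|^2 .$$

The function $\Phi$ is real analytic and vanishes exactly at the invariant subspaces.

Tangent vectors at $\mathcal Y$ are represented by their horizontal lifts $Y_\perp K$, with $K\in\mathbb C^{(n-p)\times p}$, and the metric is $\operatorname{Re}\langle\cdot,\cdot\rangle$. If $Y_\perp K=U\Sigma V^*$ is a thin singular value decomposition, then

$$\operatorname{Exp}K=\operatorname{span}(YV\cos\Sigma+U\sin\Sigma).$$

We also use the parameterization $\mathcal Y_K:=\operatorname{span}(Y+Y_\perp K)$. Both $\operatorname{Exp}K$ and $\mathcal Y_K$ lie within distance $\|K\|$ of $\mathcal Y$. For small $K$, replacing $\Sigma$ by $\tan\Sigma$ gives

$$\operatorname{Exp}K=\mathcal Y_{\tilde K},\qquad \tilde K=K+O(\|K\|^3). \tag{2}$$

The Newton equation in (1) is the Sylvester equation [2, Equation (28)]

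$$\mathcal SK=-R,\qquad\text{where }\ \mathcal SK:=DK-KB. \tag{3}$$

An invariant subspace is *spectral* if $\mathcal S$ is invertible there, i.e., if $B$ and $D$ have disjoint spectra. It is *left-invariant* if $G=0$. The next formula involves the Riccati map of Stewart [22].

**PROPOSITION 2.1** (Residual in coordinates). *Let $F(K):=R+\mathcal SK-KGK$. Then*

$$\Phi(\mathcal Y_K)=\big\|(I+KK^*)^{-1/2}F(K)(I+K^*K)^{-1/2}\big\|^2\le\|F(K)\|^2. \tag{4}$$

*In particular, up to $O(\|K\|^3)$,*

$$\Phi(\mathcal Y_K)-\Phi(\mathcal Y)=2\operatorname{Re}\langle R,\mathcal SK\rangle+\|\mathcal SK\|^2-2\operatorname{Re}\langle R,KGK\rangle-\|K^*R\|^2-\|RK^*\|^2. \tag{5}$$

*Proof.* The matrices $(Y+Y_\perp K)(I+K^*K)^{-1/2}$ and $(Y_\perp-YK^*)(I+KK^*)^{-1/2}$ are orthonormal bases of $\mathcal Y_K$ and of its orthogonal complement. Moreover, $(Y_\perp-YK^*)^*A(Y+Y_\perp K)=F(K)$. This gives (4), and (5) follows by expansion. □

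Thus the gradient of $\Phi$ is represented by $2\mathcal S^*R$, where $\mathcal S^*R=D^*R-RB^*$. At a critical point, the right-hand side of (5) is one half of the Hessian quadratic form. We use the abbreviations

$$g:=\|\mathcal S^*R\|,\qquad \psi:=\frac{\Phi}{81p^3}.$$

Note that $\psi\le1$, since $\Phi\le p$.

## 3. Descent of the Residual on Grass($p,n$)

The goal of this section is to decrease $\Phi$ by a definite amount at any subspace with $R\neq0$. We select one direction $Yv$ in $\mathcal Y$ and rotate it out of $\mathcal Y$.

### 3.1. PIVOTS

The vector $v$ should be nearly a left eigenvector of $B$, and $Rv$ should not be too small. Exact left eigenvectors will not do, because $R$ may annihilate all of them when $B$ is defective. We use the resolvent of $B$ instead. Let

$$d:=\frac{\|R\|_2}{3p},\qquad \Gamma:=\{\sigma\in\mathbb C:\operatorname{dist}(\sigma,\operatorname{spec}B)=d\}.$$

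**DEFINITION 3.1** (Pivot). Let $R\ne0$. Let $\sigma\in\Gamma$ satisfy $\|(\sigma I-B)^{-1}R^*\|_2\ge2$, and let $x$ be a unit left singular vector of $(\sigma I-B)^{-1}R^*$ for its largest singular value. The unit vector $v$ such that $v^*$ is a positive multiple of $x^*(\sigma I-B)^{-1}$ is called a *pivot*. We associate with it

$$s:=v^*Bv,\qquad b^*:=v^*(B-sI),\qquad u:=Rv,\qquad r:=\|u\|.$$

**PROPOSITION 3.2** (Pivots). *If $R\ne0$, then a pivot exists. Every pivot satisfies $b^*v=0$ and*

$$\|b\|\le\frac r2,\qquad r\ge\frac{2}{\|(\sigma I-B)^{-1}\|_2},\qquad r^2\ge36\,\psi^p. \tag{6}$$

*Proof.* The set $\Gamma$ is the boundary of a union of at most $p$ discs of radius $d$, so its length is at most $2\pi pd$. The Cauchy formula

$$R^*=\frac1{2\pi i}\int_\Gamma(\sigma I-B)^{-1}R^*\,\mathrm d\sigma$$

therefore gives

$$\max_{\sigma\in\Gamma}\|(\sigma I-B)^{-1}R^*\|_2\ge\frac{\|R\|_2}{pd}=3. \tag{7}$$

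Hence a pivot exists.

Let $\nu:=\|x^*(\sigma I-B)^{-1}\|$. Then $r=\|v^*R^*\|\ge2/\nu$ and $\|v^*(\sigma I-B)\|=1/\nu$. The choice of $s$ gives $b^*v=0$, and it minimizes $\|v^*(B-\lambda I)\|$ over $\lambda\in\mathbb C$. Thus $\|b\|\le1/\nu\le r/2$. The second inequality in (6) follows from $\nu\le\|(\sigma I-B)^{-1}\|_2$.

For the third inequality we use an estimate of Henrici [15]. Suppose that $TBT^{-1}=\Delta+N$, with $\Delta$ diagonal and $N$ strictly upper triangular. The Neumann series in $(\sigma I-\Delta)^{-1}N$ stops after $p$ terms, so

$$\|(\sigma I-B)^{-1}\|_2\le\frac{\|T\|_2\|T^{-1}\|_2}{d}\Big(1+\frac{\|N\|_2}{d}\Big)^{p-1}. \tag{8}$$

For a Schur form, $T$ is unitary and $\|N\|_2\le2$. Since $d\le1$, we have $1+2/d\le3/d$, and therefore $r\ge6(d/3)^p$. Finally, $d/3\ge\|R\|/(9p^{3/2})=\sqrt\psi$. □

Finding a pivot involves only the $p\times p$ matrices $B$ and $R^*R$. Because of the slack between the constants $2$ and $3$, successively finer samplings of $\Gamma$ find a suitable $\sigma$ after finitely many trials.

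### 3.2. THE RANK-ONE STEP

Given a pivot, choose a unit vector $z$ such that

$$a:=(D-sI)z\quad\text{is a scalar multiple of }u. \tag{9}$$

If $D-sI$ is invertible, we normalize $(D-sI)^{-1}u$. Otherwise we take a null vector of $D-sI$. One can regard (9) as the Newton equation (3) for the single column $v$. Define

$$\alpha:=\|a\|,\qquad\beta:=v^*Gz,\qquad w^*:=z^*R(I-vv^*),\qquad\gamma:=u^*a-b^*w,$$

$$m:=\max(r,\alpha,|\beta|),\qquad\tau:=\frac r{16m},\qquad\delta:=\tfrac12\tau^2(r^2+\alpha^2). \tag{10}$$

Since $\|A\|_2\le1$, we have $r\le1$ and $m\le2$. Hence $r/32\le\tau\le1/16$.

The two numbers $-\tau e^{i(\pm\pi/4-\arg\gamma)}$, with the convention $\arg0=0$, have opposite squares. Let $t_0$ be one of them for which $\operatorname{Re}(t_0^2\beta u^*z)\ge0$. The *rank-one step* is $K=t_0zv^*$.

**PROPOSITION 3.3** (Rank-one descent). *For all $t\in\mathbb C$,*

$$\begin{aligned}(1+|t|^2)\big(\Phi(\mathcal Y_{tzv^*})-\Phi(\mathcal Y)\big)\le{}&2\operatorname{Re}(t\gamma)-2\operatorname{Re}(t^2\beta u^*z)\\&+|t|^2\big(\|a-t\beta z\|^2-\tfrac34r^2-\|w\|^2\big).\end{aligned} \tag{11}$$

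*The rank-one step has norm $\tau$ and decreases $\Phi$ by at least $\delta$.*

The mechanism is a dichotomy. If $\|w\|$ is small compared with $\alpha$, then the first-order coefficient $\gamma$ is large. Otherwise the negative term $-\|w\|^2$ dominates the second-order growth.

*Proof.* One has $\mathcal S(zv^*)=av^*-zb^*$. Hence $F:=F(tzv^*)=R+t(av^*-zb^*)-t^2\beta zv^*$. Since $b^*v=0$,

$$Fv=u+ta-t^2\beta z,\qquad z^*F(I-vv^*)=w^*-tb^*,$$

$$(I-zz^*)F(I-vv^*)=(I-zz^*)R(I-vv^*).$$

These three pieces form an orthogonal decomposition of $F$. The normalizing factors in (4) leave the third piece unchanged, and they multiply the norm of each of the first two by at most $(1+|t|^2)^{-1/2}$. Therefore

$$\Phi(\mathcal Y_{tzv^*})-\Phi(\mathcal Y)\le\frac{\|u+ta-t^2\beta z\|^2+\|w^*-tb^*\|^2}{1+|t|^2}-r^2-\|w\|^2 .$$

Expanding the squares and using $\|b\|^2\le r^2/4$ gives (11).

Now take $t=t_0$. Then $2\operatorname{Re}(t_0\gamma)=-\sqrt2\,\tau|\gamma|$, and the second term in (11) is nonpositive. We claim that

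$$\sqrt2\,\tau|\gamma|+\tau^2\|w\|^2\ge3\tau^2\alpha^2. \tag{12}$$

This is clear if $\|w\|\ge\sqrt3\,\alpha$. Suppose that $\|w\|<\sqrt3\,\alpha$. By (9) we have $|u^*a|=r\alpha$, so $|\gamma|\ge r\alpha-\frac r2\|w\|$. Since $\tau\alpha\le r/16$,

$$\sqrt2\,|\gamma|\ge\sqrt2\Big(1-\frac{\sqrt3}2\Big)r\alpha\ge\frac3{16}r\alpha\ge3\tau\alpha^2 ,$$

which proves (12).

Next, $\tau|\beta|\le r/16$ gives $\|a-t_0\beta z\|^2\le2\alpha^2+r^2/128$. The right-hand side of (11) is thus at most

$$-\tau^2\Big(\alpha^2+\big(\tfrac34-\tfrac1{128}\big)r^2\Big).$$

Division by $1+\tau^2\le257/256$ gives the result. □

### 3.3. THE GRADIENT STEP

The following standard estimate will be used to control the total length of the sequence of iterates.

**PROPOSITION 3.4** (Gradient descent). *The step $K=-\frac18\mathcal S^*R$ has norm $g/8$ and satisfies $\Phi(\mathcal Y_K)\le\Phi(\mathcal Y)-g^2/8$.*

*Proof.* We have $\|K\|_2\le1/4$, so $\|\mathcal SK-KGK\|\le\frac94\|K\|$. Also $|\langle R,KGK\rangle|\le\|R\|_2\|G\|_2\|K\|^2\le\|K\|^2$. By (4),

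$$\Phi(\mathcal Y_K)\le\Phi(\mathcal Y)+2\operatorname{Re}\langle\mathcal S^*R,K\rangle+\Big(2+\frac{81}{16}\Big)\|K\|^2\le\Phi(\mathcal Y)-\frac{g^2}4+\frac{g^2}8.\qquad\square$$

### 3.4. CRITICAL POINTS

**THEOREM 3.5** (Strict saddles). *Let $A\in\mathbb C^{n\times n}$ with $\|A\|_2\le1$. Let $\mathcal Y\in\operatorname{Grass}(p,n)$ be a critical point of $\Phi$ that is not invariant under $A$. Then the Hessian of $\Phi$ at $\mathcal Y$ has an eigenvalue at most*

$$-54\Big(\frac{\Phi(\mathcal Y)}{81p^3}\Big)^p .$$

*In particular, every local minimum of $\Phi$ is an invariant subspace.*

*Proof.* Take a pivot $v$, and take $z$ as in (9). Since $b^*v=0$, we have $\gamma=\langle R,\mathcal S(zv^*)\rangle$, and this vanishes at a critical point. Hence $r\alpha=|b^*w|\le r\|w\|/2$, i.e., $\alpha\le\|w\|/2$.

Choose $\omega\in\mathbb C$ with $|\omega|=1$ and $\operatorname{Re}(\omega^2\beta u^*z)\ge0$. For real $h\to0$, (11) gives

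$$\Phi(\mathcal Y_{h\omega zv^*})-\Phi(\mathcal Y)\le-\tfrac34r^2h^2+O(|h|^3).$$

The Hessian form at the unit vector $\omega zv^*$ is therefore at most $-\frac32r^2$. The last inequality in (6) completes the proof. □

### 3.5. DISCUSSION

Nothing in this section requires $A$, $B$ or $D$ to be diagonalizable, or $\mathcal S$ to be invertible. The complex structure enters through the shift $\sigma$ and the phase of $t_0$. Section 5.2 shows that it cannot be dispensed with.

The identity component of the group of biholomorphic maps of $\operatorname{Grass}(p,n)$ is $\mathrm{PGL}_n(\mathbb C)$ [9]. Every holomorphic vector field on $\operatorname{Grass}(p,n)$ is therefore the residual field of some matrix, and our results apply to all such fields. Theorem 3.5 has no analogue for all smooth fields, since multiplying a field by a suitable positive function creates a local minimum of its norm at any prescribed point where it is nonzero.

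## 4. Safeguarded Newton Iteration on the Grassmann Manifold

The algorithm falls back on descent steps when the Newton step is unsatisfactory. This design is classical, as is the use of directions of negative curvature [17, 19]. The new ingredient is the rank-one step.

**ALGORITHM 4.1** (Safeguarded Grassmann–Newton). Iterate the mapping $\mathcal Y\mapsto\mathcal Y_+$ defined as follows. If $R=0$, then $\mathcal Y_+:=\mathcal Y$. Otherwise, use the first of the following rules that applies.

1. *Newton step.* If $\mathcal S$ is invertible and the solution $K$ of (3) satisfies
$$\|K\|\le\Phi(\mathcal Y)^{1/4},\qquad\Phi(\operatorname{Exp}K)\le\tfrac12\Phi(\mathcal Y),$$
then $\mathcal Y_+:=\operatorname{Exp}K$.
2. *Gradient step.* Compute a pivot $v$, a vector $z$ as in (9), and the numbers (10). If $g\tau>\delta$, then $\mathcal Y_+:=\mathcal Y_K$ with $K=-\frac18\mathcal S^*R$.
3. *Rank-one step.* Set $\mathcal Y_+:=\mathcal Y_K$ with $K=t_0zv^*$.

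Besides matrix products, orthonormalizations and the search for a pivot, an iteration involves at most one Newton equation and one shifted system (9). The results below hold for all admissible choices of bases, pivots, $z$ and $t_0$. We denote the iterates by $\mathcal Y^k$ and write $\Phi_k:=\Phi(\mathcal Y^k)$.

**THEOREM 4.2** (Global convergence). *Let $A$ be any complex $n\times n$ matrix with $\|A\|_2\le1$, and let $\mathcal Y^0$ be any point of the complex Grassmann manifold $\operatorname{Grass}(p,n)$. Then the iterates of Algorithm 4.1 have the following properties.*

*(i) The sequence $\Phi_k$ is nonincreasing, and*

$$\Phi_k\le600\,p^3\,k^{-1/(3p-1)}\qquad(k\ge1).$$

*(ii) The sum $\sum_k\operatorname{dist}(\mathcal Y^k,\mathcal Y^{k+1})$ is finite, and $\mathcal Y^k$ converges to an invariant subspace $\mathcal Z$ of $A$.*

*(iii) If $\mathcal Z$ is spectral, which is always the case when $A$ has simple eigenvalues, then the iteration eventually coincides with the Newton iteration (1). The convergence is then at least quadratic, and at least cubic if $\mathcal Z$ is also left-invariant.*

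Appendix A shows that the algorithm coincides with (1) on a neighbourhood of each spectral invariant subspace. The local convergence guarantee of [2] is thus retained in full, while parts (i) and (ii) require neither a good initial guess nor nondegeneracy.

*Proof.* If some $\Phi_k$ vanishes, the sequence is constant from that index on. We may therefore assume that $\Phi_k>0$ for all $k$.

(i) We show that every step decreases $\Phi$ by at least $\psi^{3p}$. A Newton step decreases it by at least $\Phi/2\ge\psi^{3p}$. A rank-one step decreases it by at least

$$\delta\ge\frac{r^4}{2048}\ge2^{-15}r^6 .$$

A gradient step is taken only if $g>\delta/\tau$, so it decreases $\Phi$ by at least

$$\frac{g^2}8\ge\frac{\delta^2}{8\tau^2}\ge\frac{\tau^2r^4}{32}\ge2^{-15}r^6 .$$

By (6), $2^{-15}r^6\ge2^{-15}36^3\psi^{3p}\ge\psi^{3p}$, as claimed.

Put $\ell:=3p-1$. We have shown that $\psi_{k+1}\le\psi_k-\psi_k^{\ell+1}/(81p^3)$. Convexity of $y\mapsto y^{-\ell}$ gives

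$$\psi_{k+1}^{-\ell}\ge\psi_k^{-\ell}+\frac{\ell}{81p^3}.$$

Since $81p^3/\ell\le81p^2/2\le7^\ell$, it follows that $\psi_k\le7k^{-1/\ell}$. This proves (i).

(ii) Each Newton step at least halves $\Phi$ and has length at most $\Phi^{1/4}$. The Newton steps therefore have total length at most $\Phi_0^{1/4}\sum_{j\ge0}2^{-j/4}$.

All other steps satisfy

$$\Phi_k-\Phi_{k+1}\ge g_k\operatorname{dist}(\mathcal Y^k,\mathcal Y^{k+1}). \tag{13}$$

For gradient steps this is Proposition 3.4. For rank-one steps it follows from Proposition 3.3 and $\delta\ge g\tau$.

We now argue as in [1]. The Łojasiewicz inequality [16] states that, near a zero of a real analytic function $f$, one has $\|\operatorname{grad}f\|\ge c|f|^\theta$ for some $c>0$ and $\theta\in(0,1)$. The zero set of $\Phi$ is compact, so there are $c$ and $\theta$ such that $g\ge c\Phi^\theta$ on a neighbourhood of the whole zero set. By (i) and compactness of $\operatorname{Grass}(p,n)$, the iterates eventually remain in that neighbourhood. For the steps satisfying (13), we then obtain

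$$\operatorname{dist}(\mathcal Y^k,\mathcal Y^{k+1})\le\frac{\Phi_k-\Phi_{k+1}}{c\,\Phi_k^\theta}\le\frac{\Phi_k^{1-\theta}-\Phi_{k+1}^{1-\theta}}{c(1-\theta)} .$$

The right-hand sides are nonnegative and their sum over all $k$ telescopes. The sequence thus has finite length and converges. Its limit is a zero of $\Phi$ by (i).

(iii) At an invariant subspace, the characteristic polynomial of $A$ is the product of those of $B$ and $D$. If $A$ has simple eigenvalues, every invariant subspace is therefore spectral. The remaining claims follow from (ii) and Appendix A. □

The gradient step served only to obtain a single limit in degenerate situations. Without it, a much stronger residual bound holds for diagonalizable matrices.

**THEOREM 4.3** (Gap-free geometric rate). *Let $A=X\Lambda X^{-1}$, with $\Lambda$ diagonal and $\|A\|_2\le1$, and let $\kappa:=\|X\|_2\|X^{-1}\|_2$. Modify Algorithm 4.1 by taking the rank-one step whenever rule 1 does not apply. Then, for every $\mathcal Y^0\in\operatorname{Grass}(p,n)$ and every $k\ge0$,*

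$$\Phi_{k+1}\le\Big(1-(6p^2\kappa)^{-4p-4}\Big)\Phi_k .$$

*Every accumulation point is an invariant subspace. If one of them is spectral, as is the case when $A$ has simple eigenvalues, then the whole sequence converges to it and the conclusions of Theorem 4.2(iii) hold.*

The number $\kappa$ is not an input of the algorithm, and multiple eigenvalues are allowed in the bound.

*Proof.* A Newton step at least halves $\Phi$. A rank-one step decreases $\Phi$ by at least $\delta$, and Appendix B shows that $\delta\ge(6p^2\kappa)^{-4p-4}\Phi$. Hence $\Phi_k\to0$ at the stated rate, and accumulation points are invariant. If one of them is spectral, then some iterate enters the ball around it constructed in Appendix A. □

## 5. Limits of the Theory

In this section, two examples show that Theorem 3.5 cannot be improved in its exponent or transferred to real subspaces.

### 5.1. NEARLY FLAT SADDLES

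**PROPOSITION 5.1** (Optimal exponent). *Let $p\ge2$ and $n=3p-1$. There are matrices $A$ with $\|A\|_2\le1$, and critical points of $\Phi$ with $\Phi>0$ arbitrarily small, at which all eigenvalues of the Hessian are at least $-\frac14(16\Phi)^p$.*

*Proof.* Let $q:=2p-1$ and $0<h\le1/p$. Put $\mu_i:=h$ for $1\le i\le p-1$, and $\mu_i:=1$ for $p\le i\le q-1$. Define the blocks of $A$ by

$$Be_1=0,\quad Be_{j+1}=e_j,\qquad De_1=0,\quad De_{i+1}=\mu_ie_i,\qquad G=0,\qquad R=\frac h4e_qe_1^T .$$

Each row and each column of $A$ has at most one nonzero entry, so $\|A\|_2\le1$. Since $D^*R=0$ and $RB^*=0$, the subspace $\mathcal Y$ is critical, and $\Phi=h^2/16$.

Let $K$ be a tangent vector and let $W:=\mathcal SK$. Then $W_{ij}=\mu_iK_{i+1,j}-K_{i,j-1}$, where terms with an index out of range are zero. We bound the first column and the last row of $K$.

The first column of $W$ shows that $(K_{21},\dots,K_{q1})$ has norm at most $\|W\|/h$. The relations $K_{ii}=hK_{i+1,i+1}-W_{i,i+1}$, for $1\le i\le p-1$, give $|K_{11}|\le h^{p-1}\|K\|+(p-1)\|W\|$. Hence

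$$\|Ke_1\|\le h^{p-1}\|K\|+2\|W\|/h .$$

The last row of $W$ shows that $(K_{q1},\dots,K_{q,p-1})$ has norm at most $\|W\|$. The relations $K_{p+j,j+1}=K_{p+j-1,j}+W_{p+j-1,j+1}$, for $1\le j\le p-1$, give $|K_{qp}|\le|K_{p1}|+(p-1)\|W\|$. Since $|K_{p1}|\le\|W\|/h$, we obtain

$$\|e_q^TK\|\le2\|W\|/h .$$

Consequently,

$$\|K^*R\|^2+\|RK^*\|^2=\frac{h^2}{16}\big(\|e_q^TK\|^2+\|Ke_1\|^2\big)\le\frac34\|W\|^2+\frac{h^{2p}}8\|K\|^2 .$$

By (5), the Hessian form at $K$ is at least $-\frac14h^{2p}\|K\|^2$, and $h^2=16\Phi$. □

### 5.2. THE REAL GRASSMANN MANIFOLD

A real matrix need not have any real invariant subspace of a given dimension, so complex iterates are unavoidable in Theorem 4.2. If a real matrix has real simple eigenvalues, then all its invariant subspaces have real bases, and so does the limit of Algorithm 4.1. Even in this case, a descent method with short real steps can be trapped.

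Take $p=1$, $\mathcal Y=\operatorname{span}(e_1)$ and

$$A=\begin{bmatrix}0&70&24\\1&0&0\\0&12&2\end{bmatrix}.$$

We omit the normalization of $A$, which only rescales $\Phi$. The characteristic polynomial is $(\lambda^2-70)(\lambda-2)-288$. It is positive at $-4$ and negative at $0$, so it has three distinct real roots. On the other hand, for real $K=(k_1,k_2)^T$, formula (5) gives

$$\begin{aligned}\Phi(\mathcal Y_K)&=1+(12k_1+2k_2)^2-2k_1(70k_1+24k_2)-2k_1^2-k_2^2+O(\|K\|^3)\\&=1+2k_1^2+3k_2^2+O(\|K\|^3).\end{aligned}$$

Thus $\Phi$ has a nondegenerate local minimum with positive value on the real Grassmann manifold. This minimum persists under small real perturbations of $A$.

## 6. Conclusion

We have shown that the squared invariant subspace residual of an arbitrary matrix has no spurious local minimum on the complex Grassmann manifold, and we have bounded the negative curvature at its saddles with an optimal exponent. The descent direction has rank one and is obtained from a single shifted linear system. Used in a safeguard, it makes the Grassmann–Newton method converge for every matrix and from every initial subspace, without altering the method near spectral invariant subspaces. We do not know whether the dependence on $p$ of the rates in Theorems 4.2(i) and 4.3 is optimal.

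## Appendix A. Local Convergence of the Safeguarded Iteration

The local rates are those of [2]. We derive them in the complex setting and check that the tests in rule 1 are passed.

Let $\mathcal Z$ be a spectral invariant subspace and let $\varepsilon:=\operatorname{dist}(\mathcal Y,\mathcal Z)$. The singular values of $\mathcal S$ depend only on $\mathcal Y$, and do so continuously. Apply (4) with base point $\mathcal Z$, where $R=0$ and $\mathcal S$ is invertible. This yields a neighbourhood of $\mathcal Z$ and a constant $C$ such that, on this neighbourhood,

$$\|\mathcal S^{-1}\|\le C,\qquad C^{-1}\varepsilon\le\|R\|\le C\varepsilon. \tag{14}$$

The solution $K$ of (3) is therefore $O(\varepsilon)$. By (2), $\operatorname{Exp}K=\mathcal Y_{\tilde K}$ with $F(\tilde K)=-KGK+O(\varepsilon^3)$. For small $\varepsilon$ this point still lies in the neighbourhood. By (4) and (14), both its residual norm and its distance to $\mathcal Z$ are

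$$O\big(\|G\|_2\,\varepsilon^2+\varepsilon^3\big). \tag{15}$$

It follows that, on a small enough ball centred at $\mathcal Z$, both tests in rule 1 are passed and the distance to $\mathcal Z$ is at least halved. A sequence that enters this ball remains in it and follows (1). By (15) it converges at least quadratically. If $\mathcal Z$ is left-invariant, then $\|G\|_2=O(\varepsilon)$ and the convergence is at least cubic.

## Appendix B. The Rank-One Step for Diagonalizable Matrices

We use the notation of Section 3 and Theorem 4.3, and put $M:=6p^2\kappa$. Our aim is to prove that $\delta\ge M^{-4p-4}\Phi$. This requires a lower bound on $r$ and an upper bound on $|\beta|$.

Write $X^{-1}Y=QT$, where $Q$ has orthonormal columns and $T$ is $p\times p$. Then $\|T\|_2\le\|X^{-1}\|_2$ and $\|T^{-1}\|_2\le\|X\|_2$. After a unitary change of $Q$ and $T$, we may assume that $TBT^{-1}=\Delta+N$ is upper triangular, with strictly upper triangular part $N$. From $AY=YB+Y_\perp R$ we get

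$$\Lambda Q=Q(\Delta+N)+E,\qquad E:=X^{-1}Y_\perp RT^{-1},\qquad\|E\|\le\kappa\|R\| .$$

Let $P_j$ be the orthogonal projector onto the span of the first $j$ columns of $Q$. Triangularity gives $\|(I-P_j)\Lambda P_j\|\le\|E\|$. Since $\Lambda$ is normal, $\|P_j\Lambda\|=\|\Lambda P_j\|$, and hence

$$\|P_j\Lambda(I-P_j)\|=\|(I-P_j)\Lambda P_j\|\le\|E\|. \tag{16}$$

Each of the first $p-1$ rows of the strictly upper triangular part of $Q^*\Lambda Q$ therefore has norm at most $\|E\|$. As $\Delta+N=Q^*\Lambda Q-Q^*E$, we obtain

$$\|N\|\le(\sqrt{p-1}+1)\|E\|\le\sqrt{2p}\,\kappa\|R\| .$$

Since $d\ge\|R\|/(3p^{3/2})$, this gives $1+\|N\|_2/d\le M$. By (6) and (8),

$$r\ge2d\,\kappa^{-1}M^{1-p}\ge4M^{-p}\|R\|. \tag{17}$$

Next, $P:=XP_pX^{-1}$ is a projector onto $\mathcal Y$ with $\|P\|_2\le\kappa$. By (16),

$$\|AP-PA\|_2\le\kappa\,\|\Lambda P_p-P_p\Lambda\|_2\le\kappa^2\|R\| .$$

In the basis $[Y\,|\,Y_\perp]$, the projector $P$ has the form $\begin{bmatrix}I&L\\0&0\end{bmatrix}$ with $\|L\|_2\le\kappa$. The upper right block of $AP-PA$ is $BL-LD-G$. Moreover, $v^*(BL-LD)z=b^*Lz-v^*La$. Using (6), (17) and $M\ge6$, we find

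$$|\beta|\le\kappa\Big(\frac r2+\alpha\Big)+\kappa^2\|R\|\le\frac12\kappa^2M^p\max(r,\alpha).$$

The same upper bound holds for $m$. With (10) and (17), this yields

$$\delta=\frac{r^2(r^2+\alpha^2)}{512\,m^2}\ge\frac{r^2}{128\,\kappa^4M^{2p}}\ge\frac{\Phi}{8\,\kappa^4M^{4p}}\ge M^{-4p-4}\,\Phi .$$
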